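\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}

\title{On the Worst-Case Cost of Memoryless Subsampled Quantile Kaczmarz}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantile-based Kaczmarz methods guard against corrupted equations by evaluating a sample of residuals before each projection. We determine the worst-case total number of evaluations up to absolute constants. We consider methods that draw a fresh uniform sample in each iteration, make at most one projection, remember only the iterate, and never leave the true solution under $s$ corruptions. Suppose the matrix has $m\ge10^4s\kappa$ unit rows and leverage scores at most $\kappa/m$, where $\kappa\ge32$. Relative to the classical Randomized Kaczmarz bound, the subsampled quantile method of Haddock, Ma and Rebrova has overhead of order $s\kappa$ for its best parameters. Every rule with a fixed sample size has overhead at least of order $s\kappa^{s/(s+1)}$, and their small-sample method attains this when $m\ge10^4s^2\kappa^2$. With a variable sample size, the best rule based on ranks has overhead of order $s\log\kappa$. A new stopping rule, which uses the magnitudes of the residuals, attains the optimal order $s$. Three of the four lower bounds extend to sparse matrices and to methods with a small failure probability.
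\end{abstract}

\section{Introduction}

Row-action methods are attractive for very large linear systems because one step touches only one equation. The same feature makes them fragile: a single grossly wrong measurement can erase all previous progress. Robust variants therefore compare an equation with a number of others before trusting it~\cite{HNRS,Stein}.

These comparisons, and not the projections, dominate the running time. A smaller sample makes an iteration cheaper, but it may also make the iteration less productive. The relevant measure is thus the total number of residuals evaluated on the way to a given accuracy. We study how small this number can be, and which features of quantile methods keep them from the optimum.

\section{Problem setup and related literature}

Let $A\in\mathbb{R}^{m\times n}$ have unit rows $\ve a_i$. We observe $\hat{\ve b}=A\ve x+\ve c$, where the set $C=\operatorname{supp}(\ve c)$ of corrupted equations has at most $s=\beta m$ elements and $s\ge1$ is an integer. The vector $\ve c$ is otherwise arbitrary. Projection onto equation $i$ is the update
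\[
\ve x_{k+1}=\ve x_k+(\hat b_i-\langle\ve a_i,\ve x_k\rangle)\ve a_i .
\]
Let $\mathcal A(m,\kappa,R)$ be the class of such matrices, with any number of columns, that satisfy
\begin{equation}\label{eq:class}
\|A\ve v\|^2\ge\frac mR\|\ve v\|^2,\qquad
\|A\ve v\|^2\ge\frac m\kappa\|A\ve v\|_\infty^2
\end{equation}
for all $\ve v$. The first condition says that $\|A\|_F^2/\sigma_{\min}^2(A)\le R$. The second says that all leverage scores are at most $\kappa/m$; it follows from the first when $\kappa=R$. Throughout, $32\le\kappa\le\min(R,m)$, $0<\varepsilon\le1/2$, and logarithms are natural unless indicated. If $\ve c=\ve0$, the Randomized Kaczmarz (RK) method~\cite{SV} reduces the expected squared error by the factor $\varepsilon$ once it has made
\[
W_0:=R\log(1/\varepsilon)
\]
residual evaluations. This is our benchmark.

The QuantileRK method~\cite{HNRS,Stein} rejects equations whose residual exceeds a quantile of all $m$ residuals. Haddock, Ma and Rebrova~\cite{HMR} asked how this exploration stage can be accelerated. Their method sQRK samples $\lceil\alpha m\rceil$ equations and projects onto a random one below the sample $q$-quantile. When $\alpha\min(q,1-q)>\beta$ and a spectral condition holds, they prove
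\begin{equation}\label{eq:linear}
\E\|\ve x_k-\ve x\|^2\le r^k\|\ve x_0-\ve x\|^2
\end{equation}
with $r<1$. They also propose a small-sample method, ssQRK, which projects onto the equation attaining the sample quantile, and they ask for the optimal sample size and quantile.

Later work concentrates on the size of one sample. For Gaussian-type matrices, Cai, Chen, Ma and Wu~\cite{CCMW} show that order $\log T/\log(1/\beta)$ is necessary and sufficient for $T$ iterations of subsampled QuantileRK to succeed with high probability; see~\cite{Stream} for streaming data. Chen, Liu, Needell and Yuan~\cite{CLNY} obtain an infinite horizon with order $\log m/\log(1/\beta)$ by reusing a fixed partition, and prove a matching bound for that algorithm. The analysis of~\cite{HMR} is extended to finite sums, with weaker requirements on the sample size, in~\cite{QkL}. The lower bounds in~\cite{CCMW,CLNY} say that a particular algorithm becomes unreliable when its sample is too small. They do not say how much total work a reliable method needs.

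We answer that question on $\mathcal A(m,\kappa,R)$, for sufficiently small $\beta$, for four families of memoryless methods. The difficulty is that the error may be visible in most of the equations or in only a $1/\kappa$ fraction of them. The first case calls for small samples and the second for large ones.

Several ingredients have classical sources. The exponent $s/(s+1)$ is that of the multi-collision birthday problem~\cite{Suzuki}. Our sequential rank method uses the stopping rule of Besag and Clifford~\cite{BC}. The matching lower bound uses a finite-population form of Haldane's identity~\cite{Haldane} and a sum over scales in the spirit of~\cite{LSZ}. Our optimal method modifies the Sampling Kaczmarz--Motzkin method~\cite{SKM}, and its stopping statistic is a clipped version of the dynamic range of~\cite{Greed}.

\section{Screening Methods}

In iteration $k$, a \emph{screening method} draws a fresh uniformly random ordering of the equations. It reads their residuals at $\ve x_k$ in that order and stops after $L_k\ge1$ of them. It then either keeps $\ve x_k$ or projects onto one of the equations read. Its decisions may depend on $A$, $k$, $\ve x_k$, fresh random bits, and the indices and residuals read in this iteration. We call an equation \emph{violated} if its residual is nonzero, and an iteration a \emph{move} if $\ve x_{k+1}\ne\ve x_k$.

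We use two notions associated with such a method:
\begin{itemize}
\item It is \emph{safe} if, for all $k$, $\ve x$ and $s$-sparse $\ve c$, iteration $k$ started at $\ve x$ stays there almost surely. Any guarantee of the form~\eqref{eq:linear}, valid for all $\ve x_0$, implies safety.
\item Its \emph{work} on $A$ is $W=\sup\E\sum_{k<T}L_k$, where $T$ is the first $k$ with $\|\ve x_k-\ve x\|^2\le\varepsilon\|\ve x_0-\ve x\|^2$. The supremum is over all inputs $(\ve x,\ve c,\ve x_0)$.
\end{itemize}

The \emph{rank} of an equation is its position when all $m$ absolute residuals are sorted in decreasing order, with ties broken by fresh random priorities. We distinguish four families.
\begin{enumerate}
\item[I.] \emph{sQRK.} Read $\lambda$ residuals, discard the $d<\lambda$ largest, and project onto a uniformly chosen remaining equation. The pair $(\lambda,d)$ encodes $(\alpha,q)$.\footnote{As in the proofs of~\cite{HMR}, the quantile and the projection use the same iterate.}
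\item[II.] \emph{Fixed sample size.} Here $L_k=\lambda$ is constant and the selection rule is arbitrary. This includes ssQRK and the weighted rules of~\cite{Weighted} with weights computed from the current residual. It also includes the method of~\cite{CCMW}, since sampling with replacement can be simulated by sampling without it.
\item[III.] \emph{Rank methods.} The sample size may vary, but decisions depend only on $A$, $k$, the random bits, and the relative order of the ranks read. This includes sQRK and ssQRK with random or scheduled parameters.
\item[IV.] \emph{All screening methods.}
\end{enumerate}

Our method for family IV is Algorithm~\ref{alg:flat}. It marks a random $1/h$ fraction of the sample as candidates and keeps the largest candidate. It stops when the sample is flat at the height of that candidate, in the sense that the squared residuals, clipped at that height, add up to $2h$ times the height. We take $h=s$ until Section~\ref{sec:small}.

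\begin{algorithm}
\caption{One iteration of FlatRK with parameters $h,\kappa$}\label{alg:flat}
\begin{algorithmic}[1]
\State $\Lambda=\lceil32h\kappa\rceil$, $t=0$, $M=0$, $\ve x_{k+1}=\ve x_k$
\Repeat
\State $t=t+1$; draw $i_t$ uniformly from the unread rows
\State $y_{i_t}=(\langle\ve a_{i_t},\ve x_k\rangle-\hat b_{i_t})^2$
\State Mark $i_t$ independently with probability $1/h$
\If{$i_t$ is marked and $y_{i_t}>M$}
\State $M=y_{i_t}$, $i=i_t$
\EndIf
\State $Z=\sum_{j\le t}\min(y_{i_j}/M,1)$, or $Z=t$ if $M=0$
\Until{$Z\ge2h$ or $t=\Lambda$}
\If{$Z\ge2h$ and $M>0$}
\State $\ve x_{k+1}=\ve x_k+(\hat b_i-\langle\ve a_i,\ve x_k\rangle)\ve a_i$
\EndIf
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}

Theorem~\ref{thm:lower} gives the lower bounds, and Theorem~\ref{thm:upper} shows that they are attained. For the former, Lemma~\ref{lem:guard} shows that a safe method needs $s+1$ violated equations in its sample in order to move, and Lemmas~\ref{lem:move} and~\ref{lem:haldane} bound how often this happens. For the latter, Lemma~\ref{lem:drift} reduces the problem to one iteration, which is analyzed in Lemmas~\ref{lem:rank} and~\ref{lem:flat}.

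Both theorems use the following overhead $w$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
&Family&Overhead $w$\\
\hline
I&sQRK&$s\kappa$\\
II&Fixed sample size&$s\kappa^{s/(s+1)}$\\
III&Rank methods&$s\log\kappa$\\
IV&All screening methods&$s$\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:lower}
Let $32\le\kappa\le\min(R,m)$. There is a matrix $A\in\mathcal A(m,\kappa,R)$ with at most $2\log_2\kappa$ columns such that, for all $s\ge1$ and $\varepsilon\le1/2$, every safe method in each family has
\[
W\ge10^{-3}\,w\,W_0 .
\]
The bound holds already for inputs with $\ve c=\ve0$, and the method may be tuned to $A$ and $\varepsilon$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $A\in\mathcal A(m,\kappa,R)$ with $m\ge10^4s\kappa$, and put $\Lambda=\lceil32s\kappa\rceil$. Each method below is safe, satisfies~\eqref{eq:linear} with $r=1-1/(16R)$, and has $W\le3000\,w\,W_0$.
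\begin{enumerate}
\item[I.] sQRK with $\lambda=\Lambda$ and $d=s$.
\item[II.] Provided also that $m\ge10^4s^2\kappa^2$: ssQRK, projecting onto the $(s+1)$-th largest of $\lambda=(s+1)\lceil20\kappa^{s/(s+1)}\rceil$ residuals.
\item[III.] Take the first equation read as the candidate. Project onto it as soon as $s$ equations outranking it have been read, and give up after $\Lambda$ reads in total.
\item[IV.] FlatRK with $h=s$. For this method one can take $r=1-1/(3R)$, and $W\le24sW_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The four families are separated already by one corrupted equation, where the overheads are $\kappa$, $\sqrt\kappa$, $\log\kappa$ and $1$. In that case, for $m\ge10^4\kappa^2$, an optimal fixed-size rule takes the second largest of order $\sqrt\kappa$ residuals. If $s\ge\log_2\kappa$, rows I and II differ by at most a factor of two. Then sQRK is itself optimal among fixed-size rules, and the extra assumption in II is not needed to determine the order.
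\end{remark}

\subsection{Lower bounds}

In one iteration, let $L$ be the number of equations read and $X$ the number of violated equations among them.

\begin{lemma}\label{lem:guard}
For any right-hand side and any current iterate, a safe method almost surely does not move unless $X>s$.
\end{lemma}

\begin{proof}
Let $\ve z$ be the iterate. For $V\subset[m]$ with $|V|\le s$, let $\ve b^V$ agree with $\hat{\ve b}$ on $V$ and with $A\ve z$ elsewhere. This is an admissible right-hand side with solution $\ve z$. Run the iteration on $\hat{\ve b}$ and on $\ve b^V$ with the same ordering and random bits. If all violated equations read in the first run lie in $V$, both runs see the same values and make the same decision. The second run almost surely stays at $\ve z$. A union over the finitely many $V$ finishes the proof.
\end{proof}

This sharpens the observation of~\cite{HMR} and~\cite[Proposition~2.4]{CLNY} that a sample of size at most $s$ may be entirely corrupted.

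\begin{lemma}\label{lem:move}
Suppose the iterate violates exactly $um$ equations. For an integer $h\ge1$, the probability $P_h$ that the method moves and $X>h$ satisfies
\begin{align}
P_h&\le\lambda u^2/h&&\text{in family I},\label{eq:mI}\\
P_h&\le\big(\eu\lambda u/(h+1)\big)^{h+1}&&\text{in family II},\label{eq:mII}\\
P_h&\le4u\,\E L/h&&\text{in family IV}.\label{eq:mIV}
\end{align}
\end{lemma}

\begin{proof}
Given the sample, sQRK moves with probability $(X-d)_+/(\lambda-d)\le X/\lambda$. Hence
\[
P_h\le\frac{\E[X(X-1)]}{\lambda h}\le\frac{\lambda u^2}{h}.
\]
For~\eqref{eq:mII}, a union bound gives $\Prob(X>h)\le\binom{\lambda}{h+1}u^{h+1}$.

For~\eqref{eq:mIV}, each of the first $\lfloor m/2\rfloor$ equations in the ordering is violated with conditional probability at most $2u$, given what was read before. Therefore
\[
\E X\le2u\,\E L+um\,\Prob(L>m/2)\le4u\,\E L,
\]
and Markov's inequality applies.
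\end{proof}

\begin{lemma}\label{lem:haldane}
For a rank method, let $H$ be the $(s+1)$-th smallest rank read, with $H=\infty$ if $L\le s$. Then
\[
\E[1/H\mid L]\le\frac{L}{sm}.
\]
\end{lemma}

\begin{proof}
The ranks appear in uniformly random order. The event $L=\lambda$ depends only on the random bits and the relative order of the first $\lambda$ ranks. These are independent of the set of the first $\lambda$ ranks, so this set is uniform given $L=\lambda$. For $\lambda>s$,
\[
\Prob(H=i\mid L=\lambda)=\binom{i-1}{s}\binom{m-i}{\lambda-s-1}\Big/\binom m\lambda .
\]
Since $\frac{s}{i-1}\binom{i-1}{s}=\binom{i-2}{s-1}$, Vandermonde's convolution gives
\[
\E\Big[\frac{s}{H-1}\,\Big|\,L=\lambda\Big]=\binom{m-1}{\lambda-1}\Big/\binom m\lambda=\frac\lambda m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The matrix.} Put
\[
p_0=\lceil m/\kappa\rceil,\quad p_\ell=2^\ell p_0,\quad J=\lfloor\log_2(m/p_0)\rfloor-2 .
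\]
Then $p_0\le2m/\kappa$ and $2^J>\kappa/16$, so $J\ge\frac15\log_2\kappa$. Split $\mathbb R^{2J+1}$ into $J$ coordinate planes and one further coordinate. In plane $\ell\in[J]$, choose unit vectors $\ve v_\ell,\ve v'_\ell$ with
\[
\langle\ve v_\ell,\ve v'_\ell\rangle=1-t_\ell,\qquad t_\ell=2^{-\ell}\kappa/R\le1/2 .
\]
Let $A$ contain $p_\ell$ copies of each of these two vectors. This uses $(2^{J+2}-4)p_0\le m-4p_0$ rows. All remaining rows equal the last coordinate vector.

On plane $\ell$, the smallest eigenvalue of $A^TA$ is $p_\ell t_\ell\ge m/R$, and each row has leverage score $1/p_\ell\le\kappa/m$. The last block has at least $4p_0$ rows and meets the same bounds. Thus $A\in\mathcal A(m,\kappa,R)$.

\emph{The inputs.} In input $\ell$, take $\ve c=\ve0$ and let $\ve x_0-\ve x$ be a unit vector in plane $\ell$ orthogonal to $\ve v_\ell$. By induction, the error is always a nonzero vector in that plane orthogonal to one of $\ve v_\ell,\ve v'_\ell$. Hence exactly $p_\ell$ equations are violated at all times. Each move multiplies the squared error by $(1-t_\ell)^2\ge\eu^{-4t_\ell}$. The number $N_\ell$ of moves needed to reach accuracy $\varepsilon$ therefore satisfies
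\begin{equation}\label{eq:N}
N_\ell\ge\frac{2^\ell W_0}{4\kappa}.
\end{equation}

We may assume $W<\infty$, so that $T<\infty$ almost surely. Suppose that in each iteration on input $\ell$, conditionally on the past, the probability of a move is at most $\eta\,\E L_k$. Summing over $k<T$ gives
\begin{equation}\label{eq:eta}
W\ge N_\ell/\eta .
\end{equation}
By Lemma~\ref{lem:guard}, the probability of a move is $P_s$. On input $1$ we have $u=p_1/m\le4/\kappa$.

\emph{Families I and IV.} On input $1$, bounds~\eqref{eq:mI} and~\eqref{eq:mIV} allow $\eta=16/(s\kappa^2)$ and $\eta=16/(s\kappa)$. They give $W\ge s\kappa W_0/32$ and $W\ge sW_0/32$, respectively.

\emph{Family II.} Use $\eta=1/\lambda$ on input $J$, and use~\eqref{eq:mII} with $4\eu<11$ on input $1$. We get
\[
W\ge\frac{\lambda W_0}{64},\qquad
W\ge\frac{\lambda W_0}{2\kappa}\Big(\frac{(s+1)\kappa}{11\lambda}\Big)^{s+1}.
\]
In the geometric mean with weights $s/(s+1)$ and $1/(s+1)$, the sample size cancels:
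\[
W\ge(s+1)\kappa^{s/(s+1)}W_0/704 .
\]

\emph{Family III.} Let $I_k$ be the rank selected in iteration $k$, with $I_k=\infty$ if none is selected, and let $H_k$ be as in Lemma~\ref{lem:haldane}. The triples $(L_k,I_k,H_k)$ are independent over $k$, and their laws do not depend on the input. We can thus use one sequence of triples for all $J$ inputs. On input $\ell$, a move occurs exactly when $I_k\le p_\ell$. By Lemma~\ref{lem:guard}, this forces $H_k\le p_\ell$ almost surely.

Let $\mathcal K=\{k:L_0+\dots+L_k\le2W\}$. By Markov's inequality, input $\ell$ makes its $N_\ell$ moves within $\mathcal K$ with probability at least $1/2$. Hence
\[
N_\ell/2\le\E\,|\{k\in\mathcal K:H_k\le p_\ell\}|.
\]
Divide by $p_\ell$ and sum over $\ell$, using $\sum_{\ell:\,p_\ell\ge H}1/p_\ell\le2/H$. Whether $k\in\mathcal K$ depends only on $L_0,\dots,L_k$, so Lemma~\ref{lem:haldane} and~\eqref{eq:N} give
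\begin{align*}
\frac{JW_0}{16m}\le\sum_{\ell=1}^J\frac{N_\ell}{2p_\ell}
&\le\E\sum_{k\in\mathcal K}\frac2{H_k}\\
&\le\frac{2}{sm}\,\E\sum_{k\in\mathcal K}L_k\le\frac{4W}{sm}.
\end{align*}
Therefore $W\ge sJW_0/64\ge s(\log\kappa)W_0/320$.
\end{proof}

\begin{remark}
The value of $\eta$ for family I does not involve $\lambda$ or $d$. The lower bound for sQRK therefore survives any schedule or randomization of $\alpha$ and $q$.
\end{remark}

\subsection{Upper bounds}

\begin{lemma}\label{lem:drift}
Suppose that for some $\rho>0$, in every iteration and conditionally on the past,
\[
\E\|\ve x_{k+1}-\ve x\|^2\le(1-\rho\,\E L_k)\|\ve x_k-\ve x\|^2 .
\]
Then $\E\sum_{k<T}L_k\le(4/\rho)\log(1/\varepsilon)$.
\end{lemma}

\begin{proof}
Let $v_k=\|\ve x_k-\ve x\|^2/\|\ve x_0-\ve x\|^2$ and $f(v)=\log(1+v/\varepsilon)\ge0$. For $k<T$ we have $v_k>\varepsilon$. By concavity, conditionally on the past,
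\[
\E f(v_{k+1})\le f(v_k)-\frac{\rho v_k\,\E L_k}{\varepsilon+v_k}\le f(v_k)-\frac\rho2\E L_k .
\]
Sum over $k<T$ and use $f(1)\le2\log(1/\varepsilon)$.
\end{proof}

We now fix one iteration. Write $\ve e=\ve x_k-\ve x\ne\ve0$, and let $y_i$ be the squared residual of equation $i$. The four methods are invariant under scaling $\ve e$ and $\ve c$ together, so we normalize $\|A\ve e\|^2=m/\kappa$. By~\eqref{eq:class}, $|\langle\ve a_i,\ve e\rangle|\le1$ for all $i$, and
\begin{equation}\label{eq:norm}
\|\ve e\|^2\le\frac R\kappa,\qquad
\frac m\kappa-s\le\sum_{i\notin C}y_i\le\frac m\kappa .
\end{equation}
Let $\Delta=\|\ve e\|^2-\|\ve x_{k+1}-\ve x\|^2$. A projection onto equation $i$ has
\begin{equation}\label{eq:Delta}
\begin{aligned}
\Delta&=y_i\le1&&\text{if }i\notin C,\\
\Delta&\ge-2\sqrt{y_i}-y_i&&\text{if }i\in C.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:rank}
Under the assumptions of Theorem~\ref{thm:upper}, methods I, II and III satisfy $\E\Delta\ge1/(16\kappa)$.
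\end{lemma}

\begin{proof}
Let $I$ be the selected rank and $Y$ the selected squared residual, with $I=\infty$ and $Y=0$ if nothing is selected. Let $G$ be the event that a corrupted equation is selected. We claim that
\begin{equation}\label{eq:claim}
\Prob(I\le j)\ge\frac{j-m/(2\kappa)}{2m},\qquad\Prob(G)\le\frac1{64\kappa}
\end{equation}
for $0\le j\le m$.

Assume this for now. Each method selects an equation only if $s$ others outrank it. One of these $s+1$ equations is uncorrupted, so $Y\le1$. By~\eqref{eq:Delta},
\begin{equation}\label{eq:point}
\Delta\ge\min(Y,1)-4\cdot\mathbf 1_G .
\end{equation}
Put $j(t)=|\{i:y_i>t\}|$. By~\eqref{eq:claim}, \eqref{eq:norm} and $s\le m/(4\kappa)$,
\begin{align*}
\E\min(Y,1)&=\int_0^1\Prob(I\le j(t))\,dt\\
&\ge\frac1{2m}\Big(\sum_i\min(y_i,1)-\frac m{2\kappa}\Big)\ge\frac1{8\kappa}.
\end{align*}
The lemma follows.

It remains to prove~\eqref{eq:claim}. We use that a binomial or hypergeometric variable with mean $a\ge4$ has variance at most $a$. By Chebyshev's inequality, it exceeds $a/4$ with probability at least $1/2$.

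\emph{Method III.} Suppose the candidate has rank $i>m/(2\kappa)$, so that $i-1\ge m/(4\kappa)$. The number of equations outranking it among the next $\Lambda-1$ is hypergeometric with mean $(\Lambda-1)(i-1)/(m-1)\ge4s$. Thus $\Prob(I=i)\ge1/(2m)$. Also $\Prob(G)\le\beta$.

\emph{Method I.} This is method III conditioned on selecting its candidate, an event of probability $1-s/\Lambda$. Every selection probability is therefore multiplied by a factor in $[1,2]$. In particular, $\Prob(G)\le2\beta$.

\emph{Method II.} Here $\Prob(G)\le\lambda\beta\le42s^2\kappa/m\le1/(64\kappa)$. Let $j>m/(2\kappa)$ and $u=(j-s)/m\ge1/(4\kappa)$. Until $s+1$ ranks in $[j]$ have been read, the next rank lies in $[j]$ with conditional probability at least $u$. Hence
\[
\Prob(I\le j)\ge\Prob(\mathrm{Bin}(\lambda,u)\ge s+1).
\]
Write $\lambda=(s+1)g$. The choice of $g$ gives $gu\ge5u^{1/(s+1)}$. If $gu>4$, the last probability is at least $1/2$ by the Chebyshev bound. If $gu\le4$, split the trials into $s+1$ groups of size $g$. Each group contains a success with probability at least
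\[
1-\eu^{-gu}\ge gu/5\ge u^{1/(s+1)},
\]
so all groups do with probability at least $u$. Both cases give~\eqref{eq:claim}.
\end{proof}

For FlatRK we use a potential function. On average it grows by the squared residual of each uncorrupted equation read, while the stopping rule keeps it below $4h$ times the current candidate. As in Wald's identity, the expected progress is then proportional to the expected sample size.

\begin{lemma}\label{lem:flat}
If $m\ge10^4s\kappa$, FlatRK with $h=s$ satisfies
\[
\E\Delta\ge0.19\,\frac{\E L}{h\kappa}.
\]
\end{lemma}

\begin{proof}
Let $M_t,Z_t$ be the values after $t$ reads, with $M_0=Z_0=0$. Let $D$ be the first time a corrupted equation is marked, with $D=\infty$ if this does not happen. Put
\[
F=\{D\le L\},\qquad L'=\min(L,D),\qquad z=\frac{\E L'}{h\kappa}.
\]
Since $\Lambda\le33h\kappa\le m/2$, each read is corrupted and marked with conditional probability at most $2\beta/h$. This and Markov's inequality give
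\begin{equation}\label{eq:rare}
\Prob(F)\le2\cdot10^{-4}z,\qquad\Prob(L'=\Lambda)\le z/32 .
\end{equation}

\emph{Growth of the potential.} For $t<L'$ we have $M_t\le1$ and $Z_t<2h$. Each uncorrupted equation read so far has $y_i\le1$, so it contributes at least $y_i$ to $Z_t$. Thus
\begin{equation}\label{eq:used}
\sum_{j\le t,\ i_j\notin C}y_{i_j}<2h\qquad(t<L').
\end{equation}
Define
\[
\Phi_t=hM_t+\sum_{j\le t}\min(y_{i_j},M_t)=M_t(h+Z_t).
\]
This sequence is nondecreasing. Suppose the next equation is uncorrupted, with squared residual $y$. Averaging over its mark, the potential increases by at least
\[
\min(y,M_t)+\frac1h\cdot h\,(y-M_t)_+=y .
\]
Stop the potential at $t_*=\min(L,D-1)$, so that a marked corrupted equation contributes nothing. By~\eqref{eq:norm} and~\eqref{eq:used}, for every $t<L'$ the next increment of the stopped potential has conditional mean at least $(m/\kappa-s-2h)/m\ge0.999/\kappa$. Hence $\E\Phi_{t_*}\ge0.999\,hz$.

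Since $M_t$ is nondecreasing, $Z_t\le Z_{t-1}+1<2h+1$ for $1\le t\le L$. Thus $\Phi_{t_*}\le4hM_{t_*}$, and
\begin{equation}\label{eq:gain}
\E M_{t_*}\ge0.249\,z .
\end{equation}
We always have $M_{t_*}\le1$. Outside $F\cup\{L'=\Lambda\}$ we have $\Delta=M_{t_*}$, and outside $F$ we have $\Delta\ge0$.

\emph{Corrupted projections.} Let $S$ be the sum of the uncorrupted $y_i$ among the first $\Lambda$ positions of the ordering. If the method projects, then $Z_L\ge2h$. At most $h$ corrupted equations have been read, so
\begin{equation}\label{eq:cert}
M_L\le S/h .
\end{equation}
By~\eqref{eq:Delta}, it follows that $\Delta\ge-1-2S/h$ in all cases. On $F$, condition on the first $D$ reads and marks. These positions contribute less than $2h$ to $S$, by~\eqref{eq:used}. The remaining positions contribute on average at most
\[
\frac{\Lambda-D}{m-D}\cdot\frac m\kappa\le\frac\Lambda\kappa\le33h .
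\]
Thus $\E[\Delta\mathbf 1_F]\ge-71\,\Prob(F)$.

Combining this with~\eqref{eq:rare} and~\eqref{eq:gain},
\[
\E\Delta\ge\E M_{t_*}-\Prob(L'=\Lambda)-72\,\Prob(F)\ge0.2\,z .
\]
Finally, $\E L\le\E L'+\Lambda\Prob(F)\le1.01\,h\kappa z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
At $\ve x$, at most $s$ equations are violated. Methods I--III then cannot select a violated equation, and FlatRK has $Z\le s$ whenever $M>0$. So all four methods are safe.

For methods I--III, Lemma~\ref{lem:rank} and~\eqref{eq:norm} give contraction by $1-1/(16R)$ in each iteration. Lemma~\ref{lem:drift} then gives $W\le64\bar LW_0$ for any uniform bound $\bar L$ on $\E L$. We can take $\bar L=33s\kappa$ for method I and $\bar L=42s\kappa^{s/(s+1)}$ for method II.

In method III, suppose the candidate has rank $i>s$. Among the other equations, the expected position of the $s$-th one outranking it is $sm/i$. For $i\le s$ we have $sm/i\ge\Lambda$. Therefore
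\begin{align*}
\E L&\le1+\frac1m\sum_{i=1}^m\min\Big(\Lambda,\frac{sm}{i}\Big)\\
&\le1+s+s\log(\Lambda/s)\le3s\log\kappa .
\end{align*}

For method IV, Lemma~\ref{lem:flat} and~\eqref{eq:norm} give the hypothesis of Lemma~\ref{lem:drift} with $\rho=1/(6sR)$, so $W\le24sW_0$. Since $Z_t\le t$, we have $L\ge2s$, which gives $r=1-1/(3R)$.
\end{proof}

\section{Examples and Extensions}

\subsection{Checking assumptions}

The condition $m\ge10^4s\kappa$ reads $\beta\le10^{-4}/\kappa$. We have not optimized the constant, but the order is necessary for the class $\mathcal A(m,\kappa,R)$. Indeed, if $\beta\ge1/\kappa$, then $s\ge p_0$. On input $1$ above, the vector $A(\ve x_0-\ve x)$ has $2p_0$ nonzero entries, so it is a difference of two $s$-sparse vectors. Two different solutions can then produce the same data.

Leverage scores sum to $n$, so $\kappa\ge n$. Theorem~\ref{thm:upper} therefore does not replace the results of~\cite{HNRS,CCMW}, which allow constant $\beta$ on Gaussian-type matrices. In exchange, it needs no assumption on $\sigma_{\max}(A)$ or on submatrices that omit a constant fraction of the rows.

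\subsection{Sparse matrices}

The bounds for families I, II and IV do not rely on repeated rows or poor conditioning.

\begin{corollary}\label{cor:sparse}
Let $A$ be any row-normalized matrix with at most $\nu$ nonzero entries per row, and let $\varepsilon\le1/2$. Safe methods in families I, II and IV have work at least
\[
s\Big(\frac n\nu\Big)^2,\qquad\frac s6\Big(\frac n\nu\Big)^{2-\frac1{s+1}},\qquad\frac s4\cdot\frac n\nu,
\]
respectively.
\end{corollary}

\begin{proof}
Some column has at most $m\nu/n$ nonzero entries. Take $\ve c=\ve0$ and an initial error along that coordinate. Until the first move, $u\le\nu/n$. Apply Lemmas~\ref{lem:guard} and~\ref{lem:move} and the argument for~\eqref{eq:eta} up to that move. This gives the first and third bounds. In family II it gives
\[
W\ge\lambda\Big(\frac{(s+1)n}{\eu\lambda\nu}\Big)^{s+1}.
\]
If the initial error is instead the all-ones vector, at least $n/2$ coordinates must change, so $W\ge\lambda n/(2\nu)$. The same geometric mean as before gives the second bound.
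\end{proof}

For example, stack $100s$ copies of the $n\times n$ identity and take $\alpha=1$, $q=1-1/(2n)$. In the notation of~\cite{HMR}, we have $\sigma_{\max}^2=100s$, $\sigma^2_{\alpha,q,\beta,\min}=49s$ and $\beta/(1-q-\beta)=1/49$. The hypotheses of~\cite[Theorem~1]{HMR} hold, with rate $r\le1-1/(6n)$. By Lemma~\ref{lem:drift}, this rate gives work $O(sn^2)$ for $\varepsilon=1/2$, without any subsampling. By Corollary~\ref{cor:sparse}, no safe choice of $(\alpha,q)$ improves on it by more than a constant factor.

\subsection{Small samples}\label{sec:small}

Samples smaller than $s$ can be useful if rare failures are accepted, as in~\cite{HMR,CCMW}. Call a method \emph{$\delta$-safe} if each iteration started at $\ve x$ moves with probability at most $\delta$, for all $\ve x$ and $s$-sparse $\ve c$. The number of corruptions is then replaced by
\[
h=\min\Big\{s,\Big\lfloor\frac{\log(1/\delta)}{4\log\theta}\Big\rfloor\Big\},\qquad\theta=\frac1{\beta\kappa}.
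\]
Write $w(h)$ for the overhead in the table with $h$ in place of $s$.

\begin{theorem}\label{thm:delta}
Let $m\ge10^4s\kappa$ and $0<\delta\le\beta^8$.
\begin{enumerate}
\item[(a)] On the matrix of Theorem~\ref{thm:lower}, every $\delta$-safe method in family I, II or IV needs at least $w(h)W_0/2000$ evaluations in expectation on some input with $\ve c=\ve0$.
\item[(b)] Run method I or IV of Theorem~\ref{thm:upper} with $h'=\min(s,16h)$ in place of $s$. The method is $\delta$-safe. For every $A\in\mathcal A(m,\kappa,R)$ and every input, there is an event $\Omega$ with $\Prob(\Omega)\ge1-64\delta W_0$ and
\[
\E\Big[\mathbf 1_\Omega\sum_{k<T}L_k\Big]\le3000\,w(h')W_0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The assumptions give $\theta\ge10^4$ and $h\ge1$.

(a) On input $1$ there are $p_1$ violated equations, where $s\le p_1\le4\theta s$. In the coupling of Lemma~\ref{lem:guard}, let $V$ be an independent uniform $s$-subset of them. A given set of at most $h$ violated equations lies in $V$ with probability at least
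\[
\prod_{j=0}^{h-1}\frac{s-j}{p_1-j}\ge\Big(\frac{s}{\eu p_1}\Big)^h\ge\theta^{-2h}.
\]
The run on $\ve b^V$ moves with probability at most $\delta$. Since $\delta^{1/4}\le\theta^{-h}\le1/h$ and $\delta^{1/4}\le\kappa^{-2}$,
\[
\Prob(\text{move},\ X\le h)\le\delta\theta^{2h}\le\sqrt\delta\le\frac1{h\kappa^2}.
\]
Thus~\eqref{eq:eta} holds on input $1$ with $\eta=\eta_h+1/(h\kappa^2)$, where $\eta_h$ is the value used in Theorem~\ref{thm:lower} with $h$ in place of $s$. If $\eta_h$ is the larger term, that proof loses at most a factor of two. Otherwise~\eqref{eq:eta} gives at least $h\kappa W_0/4$ evaluations, which exceeds each of the claimed bounds.

(b) Now $\Lambda=\lceil32h'\kappa\rceil$. Call an iteration \emph{bad} if the first $\Lambda$ positions of its ordering contain more than $h'$ corrupted equations. This is impossible if $h'=s$. Otherwise $h'=16h\ge2\log(1/\delta)/\log\theta$, and an iteration is bad with probability at most
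\[
\Big(\frac{\eu\Lambda\beta}{h'+1}\Big)^{h'+1}\le\Big(\frac{90}{\theta}\Big)^{h'+1}\le\theta^{-h'/2}\le\delta .
\]
Neither method leaves $\ve x$ in an iteration that is not bad, so both are $\delta$-safe.

Consider the auxiliary process that cancels the projection in bad iterations. For methods I and IV, the proofs of Lemmas~\ref{lem:rank} and~\ref{lem:flat} apply with any parameter $h'\le s$, except at~\eqref{eq:point} and~\eqref{eq:cert}. These two inequalities hold whenever the iteration is not bad. The gains $\min(Y,1)$ and $M_{t_*}$ are at most $1$, so cancelling lowers each bound on $\E\Delta$ by at most $\delta\le10^{-4}/\kappa$. We obtain
\begin{align*}
\E\Delta&\ge\frac1{8\kappa}-8\beta-\delta\ge\frac1{16\kappa}&&\text{for method I},\\
\E\Delta&\ge0.19\,\frac{\E L}{h'\kappa}-\delta\ge\frac{\E L}{6h'\kappa}&&\text{for method IV},
\end{align*}
where the second line uses $L\ge2h'$.

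Lemma~\ref{lem:drift} gives the stated work bound for the auxiliary process. With $L_k$ replaced by $1$, it also gives $\E T\le64W_0$. Let $\Omega$ be the event that this process has no bad iteration before reaching accuracy $\varepsilon$. Then $\Prob(\Omega^c)\le64\delta W_0$, and on $\Omega$ the two processes agree up to that time.
\end{proof}

For instance, let $\beta=10^{-4}/\kappa$, $\delta\le\beta^8$ and $s\ge\log(1/\delta)$. Then $h$ has order $\log(1/\delta)$, and $\kappa^{1/(h+1)}$ is bounded by an absolute constant. Every $\delta$-safe method with a fixed sample size has worst-case overhead $\Omega(\kappa\log(1/\delta))$, while FlatRK has overhead $O(\log(1/\delta))$. So the logarithmic overhead of~\cite{CCMW} extends to $\mathcal A(m,\kappa,R)$ at this corruption rate, but only if the sample size is allowed to vary.

\section{Conclusion and Future Directions}

We have determined the worst-case cost of the exploration stage for safe screening methods, in terms of the leverage scores and for sufficiently sparse corruptions. Tuning sQRK cannot bring its overhead below order $s\kappa$, and no fixed sample size goes below order $s\kappa^{s/(s+1)}$. A variable sample size reduces the dependence on $\kappa$ to a logarithm, and using the magnitudes of the residuals removes it.

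The lower bounds do not cover methods that carry information between iterations~\cite{White}, reuse a fixed partition~\cite{CLNY}, sample non-uniformly, or update with several equations at once~\cite{Block}. It would be useful to know how much each of these resources can save. We also leave open the optimal fixed-size overhead when $s<\log_2\kappa$ and $s\kappa\ll m\ll s^2\kappa^2$, the optimal overhead of $\delta$-safe rank methods, and the behavior of FlatRK on Gaussian matrices with constant $\beta$.

\end{document}
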